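# Tight Error Bounds for Hierarchical Localization with No Spare Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tran and Pham locate a device on a grid of $2^m$ cells with $m$ classifier queries. Their search is exact, in that it returns the right cell when no classifier errs, but one early mistake can move the estimate across much of the area. We determine how far any exact search with $m$ queries can reduce this error. Classes may be arbitrary sets of cells, the location is uniform, and a fixed number $k\ge1$ of answers, at random positions, are wrong. The least mean error, in cell widths, is $2^{\sqrt{km\log_2 m}+O(\sqrt m)}$ on a line and $\Theta(m^{k/(d-1)})$ in each fixed dimension $d\ge2$. Thus on an $n\times n$ grid the optimal cost of one mistake is $\Theta(\log n)$ cells, while every exact search that finds the two coordinates separately loses more than any power of $\log n$. We also construct an exact search that has no error floor when answers are wrong independently with a fixed probability below $1/3$.**

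## I. Introduction

An indoor positioning service infers a location from radio measurements, and it does so again whenever a user moves. If the inference is made by trained classifiers, its cost is governed by the number of classifiers consulted.

Tran and Pham [1] bring this number to its minimum. They train nested classes along each axis and run a binary search, so that $m$ binary answers select one of $2^m$ cells. We call a search with $m$ queries *exact* if, like theirs, it returns the true cell whenever all answers are correct.

Their search never recovers from a wrong answer. When answers are wrong independently with probability $\epsilon$, their bound on the error along a unit axis tends to $\epsilon(1+2\epsilon)/(2(1+\epsilon))$ as the grid is refined. The usual remedies ask more questions or give up resolution. An exact search can do neither, because every possible answer string already names a cell.

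We show that exact searches can nevertheless absorb mistakes, and we find how well. Suppose that classes may be arbitrary, the location is uniform, and $k$ randomly placed answers are wrong, with $k$ and the dimension $d$ fixed. The least mean error of an exact search, in cell widths, is

$$
D_k^*=\begin{cases}2^{\sqrt{km\log_2 m}+O(\sqrt m)}, & d=1,\\[2pt] \Theta\big(m^{k/(d-1)}\big), & d\ge2.\end{cases}\tag{1}
$$

For one mistake on an $n\times n$ grid, this lowers the error of [1] from $\Omega(n/\log n)$ to $\Theta(\log n)$. It also shows that the optimum cannot be approached one coordinate at a time. For independent mistakes with $\epsilon<1/3$, we remove the error floor without adding a query or a class.

Earlier work is reviewed in §II. The constructions and lower bounds are in §III, their consequences are compared in §IV, and §V closes with open questions.

## II. Related Work

Binary search over threshold classifiers was used for sensor networks in [2] and for indoor fingerprints in [1].

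If all questions are fixed in advance, an exact search is an index assignment, that is, a bijection between cells and $m$-bit strings. Harper [3] proved that the natural binary numbering minimizes the mean displacement caused by one wrong bit on a line of $n=2^m$ points. The minimum is $(n-1)/m$. Squared error and vector quantizers are treated in [4]. Harper's theorem is the closest antecedent of our result: the case $d=k=1$ of (1) is its adaptive counterpart. We know of no earlier tight bounds for that problem.

Noisy bisection [5]–[7] and superposition coding [8] achieve errors that decay exponentially with the number of queries, and sharp query counts for noisy binary search appear in [9]. These results do not provide exactness. Indeed, with threshold questions on a line, exactness forces ordinary bisection.

For a fixed number $k$ of lies, Rivest et al. [10] show that $\log_2N+k\log_2\log_2N+O(1)$ questions identify one of $N$ candidates. The covering version of this game is studied in [11]. The sphere-packing argument of that literature gives only $\Omega(m^{k/d})$ for our problem, which is smaller than (1) in every dimension.

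Our first decoder is, apart from a convention at the bottom of the stack, the rubber method of Ahlswede, Deppe and Lebedev [12]. See also Schalkwijk [13] and Wu and Wagner [14]. Its progress guarantee is known, and we reprove it in the form needed here. We also use the Hilbert order [15] and the standard Vitali covering argument. The new ingredients are the conversion of such decoders into exact searches, the decoder for the line, and the lower bounds.

## III. Proposed Technique

The area is the grid $G=\{0,\dots,n-1\}^d$, where $n$ is a power of two. It has $2^m$ cells, with $m=d\log n$. Logarithms are binary unless written $\ln$. Distances are in the maximum norm, and dividing them by $n$ gives the unit scale of [1]. Asymptotic statements are for $m\to\infty$, with constants that may depend on $d$ and $k$.

A *hierarchy* assigns a class $C_v\subseteq G$ to each binary string $v$ of length less than $m$. It also assigns a label in $G$ to each string of length $m$, called a *leaf*. Having received the answers $v$, the search asks whether the device lies in $C_v$, with 1 meaning yes. After $m$ answers it returns the label of the leaf.

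Let $\pi_K(x)$ be the output when the device is at $x$ and $K\subseteq\{1,\dots,m\}$ is the set of wrongly answered queries. The hierarchy is *exact* if $\pi_\emptyset(x)=x$ for all $x$. Labels then form a bijection, so each cell has its own leaf. Define

$$
D_k=\mathbb E\,\|\pi_K(x)-x\|,
$$

where $x$ is a uniform cell and $K$ is an independent uniform $k$-set. Let $D_k^*$ be its minimum over exact hierarchies. If answers are wrong independently with probability $\epsilon$, as in the calculation of [1], the mean error is

$$
E(\epsilon)=\sum_{k=0}^m\binom mk\epsilon^k(1-\epsilon)^{m-k}D_k .\tag{2}
$$

An inexact hierarchy has $E(0)>0$. So, on a given grid, every optimal hierarchy is exact once $\epsilon$ is small enough, and $mD_1^*$ is the slope of the optimal error at $\epsilon=0$.

### A. Conventional Hierarchical Classification

The hierarchy of [1] bisects each coordinate in turn. A wrong first answer confines the estimate to the wrong half of the area, whose mean distance from the device is at least $n/4$. Hence

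$$
D_k\ge \frac{kn}{4m},\qquad E(\epsilon)\ge\frac{\epsilon n}{4}.\tag{3}
$$

To do much better, both subtrees of the root must have labels near most cells. The few labels placed far from the rest of their subtree then need similar protection at later queries.

### B. Self-Correcting Hierarchies

We build hierarchies from two components. A *decoder* $\sigma$ maps answer strings to binary words. A *repair rule* prescribes the next answer, given the answers so far and an infinite binary word $w$ called the *target*.

*1) Labels:* Sort the leaves $u$ lexicographically by $\sigma(u)$, breaking ties arbitrarily. Give the $i$th leaf the $i$th cell in Hilbert order. In this order, consecutive cells are adjacent, and each aligned run of $2^{ds}$ cells is a cube of side $2^s$ [15]. On a line it is the usual order.

Any $Q$ consecutive cells lie in at most two consecutive cubes of side less than $2Q^{1/d}$. The leaves whose decoded words begin with a given prefix are consecutive. If there are at most $Q$ of them, any two of their labels $x,x'$ therefore satisfy

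$$
\|x-x'\|\le4Q^{1/d}.\tag{4}
$$

*2) Classes:* Let $x$ have leaf $u$, and give it the target $w=\sigma(u)111\cdots$. If $v$ is a prefix of $u$, put $x$ in $C_v$ exactly when the next bit of $u$ is 1. Otherwise, put $x$ in $C_v$ exactly when the repair rule for $w$ prescribes 1 after $v$.

The resulting hierarchy is exact. The correct answers follow $u$ until the first mistake has been made, and follow the repair rule afterwards.

*3) The rubber decoder:* Fix $h\ge3$. Push the answers onto a stack one at a time. Whenever the stack has at least $h$ symbols and its last $h-1$ are zeros, delete its last $h$ symbols. Let $\sigma(v)$ be the stack after $v$, and let $\nu(v)$ count the deletions, so that $|\sigma(v)|=|v|-h\nu(v)$.

The repair rule prescribes the next symbol of $w$ if the stack is a prefix of $w$, and 0 otherwise.

*4) The block decoder:* On a line we make successive corrections cheaper. Fix $k$, and put

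$$
\Lambda=\sqrt{km\log m},\qquad \mu=\tfrac12\log m,\qquad g=\lceil\sqrt m\,\rceil,
$$

$$
a_0=0,\qquad a_{j+1}=a_j+\max\Big\{1,\Big\lceil\frac{\Lambda-j\mu}{kg}\Big\rceil\Big\}.
$$

Split the answers into $B=\lfloor m/(g+1)\rfloor$ blocks, each consisting of $g$ data bits followed by a flag bit. The remaining answers, at most $g$ of them, are ignored.

The decoder keeps a stack of words, called *pieces*, and a counter $q$ that starts at 0. A block containing a 1 has its data pushed as a new piece. A *zero block*, whose $g+1$ bits are all 0, is not pushed and increments $q$.

Whenever $q$ reaches one of $a_1,a_2,\dots$, the decoder performs a *trim*. It cuts the top piece just before its last 1, if it has one, and then discards the piece if no 1 remains in it. A trim of the empty stack changes nothing. Let $\sigma(u)$ be the concatenation of the final stack, and let $\nu(u)$ count the trims.

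The *text* at any moment is the concatenated stack followed by the data received so far in the current block. While the text is a prefix of $w$, the repair rule prescribes the next symbol of $w$ at a data position and 1 at a flag. In all other cases it prescribes 0.

### C. Error Analysis

*1) Two or more dimensions:* Consider the rubber decoder. Call a word *reduced* if it has no $h-1$ consecutive zeros after its first symbol. All stacks and all targets are reduced.

Fix a reduced target $w$. Starting from a stack $s$, feed zeros until the stack is a prefix of $w$, feeding none if it already is. The result is also a prefix of $s$. Let $\Phi(s)$ be its length minus the number of zeros fed.

An answer that follows the repair rule raises $\Phi$ by 1. Any other answer, called a *deviation*, lowers it by $h-1$:

- After a deviating 1, exactly $h-1$ zeros restore $s$, and no intermediate stack is a prefix of $w$. The same holds after a deviating 0 on the empty stack.
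- Any other deviating 0 occurs when $s$ is a nonempty prefix of $w$. Write $s=s'b0^a$, where $b$ is the last 1 of $s$, or its first symbol if there is no 1. After $h-2-a$ further zeros the stack is $s'$. The new value of $\Phi$ is $|s'|-(h-2-a)=|s|-(h-1)$.

Thus a string $v$ with $j$ deviations has $\Phi(\sigma(v))=|v|-hj$. In particular,

$$
\sigma(v)\text{ and }w\text{ share a prefix of length at least }|v|-hj.\tag{5}
$$

If $\sigma(v)$ is a prefix of $w$, then $\Phi(\sigma(v))=|\sigma(v)|$, so $j=\nu(v)$. Given $w$, a string of known length is determined by the positions of its deviations. Taking $w=s111\cdots$, we conclude that

$$
\text{at most }\binom tj\text{ strings of length }t\text{ decode to a given }s\text{ with }|s|=t-hj.\tag{6}
$$

Consequently at most a fraction $\binom mj2^{-hj}$ of the leaves have $\nu(u)=j$. Also, at most $\gamma2^{m-r}$ leaves have a given decoded prefix of length $r$, where $\gamma=(1+2^{-h})^m$.

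Let $x$ have leaf $u$, and let $k\ge1$ mistakes at positions $K$ produce the leaf $u'$. Relative to the target of $x$, the string $u'$ has at most $\nu(u)$ deviations before the first mistake and at most $k$ from then on. By (5), the words $\sigma(u)$ and $\sigma(u')$ share at least $m-h(\nu(u)+k)$ initial symbols. By (4),

$$
\|\pi_K(x)-x\|\le4\gamma^{1/d}\,2^{h(\nu(u)+k)/d}.
$$

Averaging over $x$ gives

$$
D_k\le4\gamma^{1/d}\,2^{hk/d}\big(1+2^{-h(1-1/d)}\big)^m .
$$

For $d\ge2$ and $m\ge4$, take $h=\lceil\frac d{d-1}\log m\rceil$. Both $\gamma$ and the last factor are then at most $e$, and $4e^{3/2}<18$. This proves the following.

**Proposition III.1** (Upper Bound for $d\ge2$). *For $d\ge2$ and $m\ge4$, there is one exact hierarchy that satisfies, for all $1\le k\le m$,*

$$
D_k\le18\big(\sqrt2\,m^{1/(d-1)}\big)^k .
$$

*2) A constant error probability:* Take $h=3$ and any $d$. We use the inequality $\binom tj\le(3/2)^t2^j$.

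If $\sigma(u)$ begins with a given word of length $r$, then the stack equalled that word at some time $r+3j$. By (6), the fraction of such leaves is at most

$$
\sum_{j\ge0}\binom{r+3j}{j}2^{-r-3j}\le(3/4)^r\sum_{j\ge0}(27/32)^j<7(3/4)^r.\tag{7}
$$

The fraction of leaves with $|\sigma(u)|<m/10$ is at most

$$
\sum_{j>0.3m}\binom mj8^{-j}\le(3/2)^m\sum_{j>0.3m}4^{-j}=2^{-\Omega(m)},
$$

because $4^{0.3}>3/2$.

Fix $0<\epsilon<1/3$, and choose $0<\eta\le1/10$ with $3\epsilon+7\eta\le1$. Except with exponentially small probability, three things hold: $|\sigma(u)|\ge m/10$, the first mistake occurs by time $\eta m$, and there are at most $(\epsilon+\eta)m$ mistakes. The last follows from Hoeffding's inequality.

The received string $u'$ then has at most $(\epsilon+2\eta)m$ deviations. By (5), $\sigma(u')$ and $\sigma(u)$ share $\lfloor\eta m\rfloor$ initial symbols. By (4) and (7), the error is at most $n2^{-\Omega(m)}$. In the exceptional cases it is at most $n$.

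**Proposition III.2** (No Error Floor). *For each fixed $d\ge1$ there are exact hierarchies, independent of $\epsilon$, such that for every fixed $0<\epsilon<1/3$,*

$$
E(\epsilon)/n=O(n^{-\alpha})
$$

*for some $\alpha>0$. Both $\alpha$ and the implied constant may depend on $\epsilon$ and $d$.*

*3) One dimension:* Consider the block decoder, and let $J=\lceil\Lambda/\mu\rceil$. We have

$$
ga_J\ge\frac1k\sum_{j=0}^{J-1}(\Lambda-j\mu)\ge\frac{\Lambda^2}{2k\mu}=m.
$$

Hence $a_J>B$, and every leaf has $\nu=\nu(u)<J$. It follows that

$$
g(a_{\nu+k}-a_\nu)\le\Lambda-\nu\mu+kg.\tag{8}
$$

*Counting leaves.* The *outline* of $u$ is obtained by replacing each bit that survives in $\sigma(u)$ by a star. The outline determines $\nu(u)$ and $|\sigma(u)|$. Together with $\sigma(u)$, it determines $u$.

An outline is specified by the ignored bits, the flags, the set of blocks containing a star, and the positions of the deleted data 1s. Indeed, the stars of a block run from its start up to its first deleted 1, or through all its data if there is none. Each trim deletes at most one 1. So the number of outlines with $\nu=j$ is at most

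$$
2^{g+2B}\sum_{i\le j}\binom mi\le2^{g+2B}m^{j/2}(1+m^{-1/2})^m=2^{j\mu+O(\sqrt m)}.\tag{9}
$$

Each of these has at most $m-jg$ stars, and $\mu\le g$. The number of leaves with a given decoded prefix of length $r$ is therefore at most

$$
\sum_{j<J}2^{j\mu+O(\sqrt m)}\,2^{m-jg-r}\le2^{m-r+O(\sqrt m)}.\tag{10}
$$

*Progress after mistakes.* Let $x$ have leaf $u$ and target $w$, and write $\nu=\nu(u)$. Suppose at most $k$ mistakes produce $u'$. We show that $\sigma(u)$ and $\sigma(u')$ share a prefix of length at least

$$
|\sigma(u)|-g(a_{\nu+k}-a_\nu+2k).\tag{11}
$$

Call a block *faulty* if it contains a mistake. If there is no faulty block, the two decoded words are equal, so assume there is one.

For a stack $s$, let $\delta(s)$ be the least number of trims after which its concatenation is a prefix of $w$. Let $\ell(s)$ be the length of that prefix.

Let $s_0$ and $q_0$ be the stack and counter just before the first faulty block. Suppose $R$ blocks remain at that point, including this one. The run on $u$ must apply at least $\delta(s_0)$ trims to the pieces of $s_0$, and at least $a_\nu-q_0$ of its remaining blocks are zero blocks. Thus

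$$
|\sigma(u)|\le\ell(s_0)+g(R-a_\nu+q_0).\tag{12}
$$

Now follow the run on $u'$ from this point. At each block boundary, let $\Psi$ be the total number of trims performed so far plus $\delta$ of the current stack. Its initial value $\Psi_0$ is at most $\nu$. We claim that $\Psi$ never exceeds $\nu$ plus the number of mistakes so far.

A block without mistakes leaves $\Psi$ unchanged. If $\delta=0$, it is pushed and raises $\ell$ by $g$. If $\delta>0$, it is a zero block and leaves $\ell$ unchanged. Call a block of the latter kind *idle*.

Consider a block with $i\ge1$ mistakes. If it is received as a zero block, it causes at most one trim. Then $\Psi$ rises by at most 1 and $\ell$ falls by at most $g$.

Otherwise its data $p'$ is pushed, and $\ell$ does not fall. If the text is then a prefix of $w$, the value $\Psi$ is unchanged. If not, let $f$ be the first position of $p'$ at which the text is not a prefix of $w$. In particular, $f=1$ if $\delta>0$ before the block. For a data word $p$, define

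$$
\tau(p)=\#\{t>f:p_t=1\}+\mathbf 1[\,p_t=1\text{ for some }t\le f\,].
$$

Removing position $f$ from a piece $p$ takes exactly $\max\{1,\tau(p)\}$ trims. So $\Psi$ rises by $\max\{1,\tau(p')\}$. There are three cases, in which $\delta$ refers to the stack before the block.

- *$\delta=0$, and $f$ does not precede the first mistake of the run.* Position $f$ is a mistake, and so is every later 1 of $p'$. Hence $\tau(p')\le i$.
- *$\delta>0$, and this is not the first faulty block.* Every 1 of $p'$ is a mistake. Again $\tau(p')\le i$.
- *This is the first faulty block, and either $\delta>0$ or $f$ precedes the first mistake.* Let $p$ be the data of the same block of $u$. Every 1 of $p'$ is a 1 of $p$ or a mistake, so $\tau(p')\le\tau(p)+i$. If the run on $u$ does not push $p$, then $\tau(p)=0$. If it does, it must later remove position $f$, since $\sigma(u)$ is a prefix of $w$. That takes at least $\tau(p)$ trims besides those applied to $s_0$. Either way $\Psi_0+\tau(p)\le\nu$, and the new value of $\Psi$ is at most $\nu+i$.

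This proves the claim, so $\Psi\le\nu+k$ throughout. An idle block begins with $\delta\ge1$, and hence with $q<a_{\nu+k}$. There are therefore at most $a_{\nu+k}-q_0$ idle blocks. There are at most $k$ faulty blocks, so the final value of $\ell$ is at least

$$
\ell(s_0)+g(R-k-a_{\nu+k}+q_0)-kg.
$$

Comparison with (12) proves (11).

*Averaging.* By (4), (8), (10) and (11), the error at $x$ is at most

$$
2^{\,m-|\sigma(u)|+\Lambda-\nu(u)\mu+O(\sqrt m)}.
$$

An outline with $L$ stars accounts for at most a fraction $2^{L-m}$ of the leaves. If it has $\nu=j$, it therefore contributes at most $2^{\Lambda-j\mu+O(\sqrt m)}$ to the mean. Multiplying by (9) and summing over $j<J$ gives the next bound.

**Proposition III.3** (Upper Bound for $d=1$). *For each fixed $k\ge1$, there is an exact hierarchy on the line with*

$$
D_i\le2^{\sqrt{km\log m}+O(\sqrt m)}\qquad\text{for all } i\le k.
$$

### D. Lower Bounds

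The output of a faulty run is itself a cell, so it has faulty runs of its own. We iterate this observation. If mistakes were too cheap, the iteration would place more distinct cells in a ball than the ball contains.

*1) A growth inequality:* Fix any exact hierarchy and $k\ge1$. Put

$$
c(y)=\sum_{|K|=k}\|\pi_K(y)-y\|,\qquad S=\binom mkD_k .
$$

Then $S$ is the mean of $c$. Mistakes always change the leaf, so $S\ge1$.

There is a cell $x$ such that

$$
\sum_{\|y-x\|\le r}c(y)\le5^dSr^d\qquad\text{for all real }r\ge1.\tag{13}
$$

To see this, suppose every cell is the center of a ball violating (13). Scan these balls by decreasing radius, keeping each one that is disjoint from those already kept. The kept balls, with their radii $\rho_i$ doubled, cover $G$. This gives the contradiction

$$
2^m\le\sum_i(5\rho_i)^d<\frac1S\sum_yc(y)=2^m.
$$

A *schedule* consists of integers $0=t_0<t_1<\dots<t_T\le m$ and nonempty families $\mathcal K_1,\dots,\mathcal K_T$ with two properties:

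- Each member of $\mathcal K_j$ is empty or is a $k$-subset of $(t_{j-1},m]$.
- Distinct members of $\mathcal K_j$ have distinct intersections with the *window* $(t_{j-1},t_j]$.

Write $M_j=|\mathcal K_1|\cdots|\mathcal K_j|$. Choose $K_j\in\mathcal K_j$ independently and uniformly, and set

$$
Y_0=x,\qquad Y_j=\pi_{K_j}(Y_{j-1}).
$$

By exactness, the leaves of $Y_j$ and $Y_{j-1}$ agree in their first $t_{j-1}$ bits. Suppose two sequences of choices first differ at step $j$. At that step, their runs receive opposite answers at the first position where the two sets differ. This position is at most $t_j$, so later steps preserve the difference. Hence each $Y_j$ is uniform on $M_j$ distinct cells.

Take positive numbers $p_j$ with $\sum_jp_j\le1/2$, and define

$$
r_0=1,\qquad z_j=\frac{5^dS\,r_{j-1}^{\,d-1}}{p_jM_j},\qquad r_j=r_{j-1}(1+z_j).
$$

By (13),

$$
\mathbb E\Big[\|Y_j-Y_{j-1}\|\cdot\mathbf 1[\|Y_{j-1}-x\|\le r_{j-1}]\Big]\le\frac{5^dS\,r_{j-1}^{\,d}}{M_j}=p_j(r_j-r_{j-1}).
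$$

By Markov's inequality, the probability that $j$ is the first step with $\|Y_j-x\|>r_j$ is at most $p_j$. So at least half of the $M_T$ values of $Y_T$ lie within distance $r_T$ of $x$. Every schedule therefore satisfies

$$
M_T\le2(3r_T)^d.\tag{14}
$$

*2) Two or more dimensions:* Let $m$ be large and $T=\lfloor m^{1/4}\rfloor$. Give window $j$ the length $\lfloor m/(2j^2)\rfloor$. These lengths sum to less than $m$. Let $\mathcal K_j$ consist of all $k$-subsets of its window, and let $p_j=2^{-j-1}$. Then

$$
|\mathcal K_j|\ge\Big(\frac m{4kj^2}\Big)^k,\qquad z_1=O(D_k),\qquad \frac{z_{j+1}}{z_j}=\frac{2(1+z_j)^{d-1}}{|\mathcal K_{j+1}|}.
$$

Suppose $z_1^{d-1}\le\theta m^k$ for a constant $0<\theta\le1$. If $j<T$ and $z_j\le2^{1-j}z_1$, then

$$
\frac{z_{j+1}}{z_j}\le2^d\max\{1,\,2^{1-j}\theta m^k\}\Big(\frac{4k(j+1)^2}{m}\Big)^k .
$$

Here $(j+1)^2\le\sqrt m$, and $2^{-j}(j+1)^{2k}$ is bounded in $j$. So the ratio is at most $1/2$ when $\theta=\theta(d,k)$ is small enough and $m$ is large.

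By induction, $z_j\le2^{1-j}z_1\le2^{1-j}m^k$ for all $j\le T$. It follows that

$$
\log r_T=\sum_{j\le T}\log(1+z_j)=O(\log^2m).
$$

But $\log M_T\ge T$, which contradicts (14) for large $m$. Hence $z_1^{d-1}>\theta m^k$, and we have the following.

**Proposition III.4** (Lower Bound for $d\ge2$). *For fixed $d\ge2$ and $k\ge1$, every exact hierarchy has*

$$
D_k=\Omega\big(m^{k/(d-1)}\big).
$$

*3) One dimension:* Take $p_j=1/(2m)$. Then $z_j=2^\lambda/M_j$, where

$$
\lambda=\log(10mS)=\log D_k+O(\log m).
$$

We show that $\lambda\ge\Lambda-O(\sqrt m)$, and may assume $\lambda\le\Lambda$. Put

$$
b=\lfloor\sqrt m\rfloor,\qquad \beta=\log\binom bk=\frac k2\log m+O(1),\qquad T_0=\lceil\lambda/\beta\rceil .
$$

Then $T_0b=O(m/\sqrt{\log m})$.

Begin the schedule with $T_0$ windows of length $b$, each carrying all its $k$-subsets. Next, for each $t=T_0b+1,\dots,m-k+1$, use the window $\{t\}$ with the two sets $\emptyset$ and $\{t,\dots,t+k-1\}$. This gives

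$$
\log M_T\ge m-T_0b-k.
$$

We have $z_j=2^{\lambda-j\beta}$ for $j\le T_0$, and $z_j\le2^{T_0-j}$ afterwards. Therefore

$$
\log r_T\le\sum_{j=1}^{T_0}\big(1+\max\{0,\lambda-j\beta\}\big)+2\le\frac{\lambda^2}{2\beta}+T_0+2.
$$

Substituting both estimates in (14) yields

$$
\lambda^2\ge2\beta\Big(m-O\big(m/\sqrt{\log m}\big)\Big)\ge\Lambda^2\Big(1-O\big(1/\sqrt{\log m}\big)\Big).
$$

Taking square roots gives $\lambda\ge\Lambda-O(\sqrt m)$, as required.

**Proposition III.5** (Lower Bound for $d=1$). *For fixed $k\ge1$, every exact hierarchy on the line has*

$$
D_k\ge2^{\sqrt{km\log m}-O(\sqrt m)}.
$$

Propositions III.1 and III.3–III.5 together prove (1).

## IV. Evaluation Study

Our evaluation is analytical. We use the $n\times n$ grid of [1], with $m=2\log n$ queries for every method.

### A. Results for a Fixed Number of Mistakes

| Hierarchy | $D_k$, in cell widths |
|---|---|
| Binary search [1] | $\Omega(n/\log n)$ |
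| Best exact, coordinates found separately | $\exp\big((1+o(1))\sqrt{k\ln n\,\ln\ln n}\big)$ |
| Best exact | $\Theta(\log^kn)$ |
| Best without the exactness requirement | $\Theta(\log^{k/2}n)$ |

The first row is (3), and the third is (1).

The second row concerns searches that run one exact line hierarchy for each coordinate in turn. All $k$ mistakes fall in the first search with probability bounded away from zero, so Proposition III.5 gives the lower bound. Each coordinate receives at most $k$ mistakes, so Proposition III.3 gives the upper bound.

The last row follows from standard arguments, which give $\Theta(m^{k/d})$ in every fixed dimension. For the upper bound, divide the grid into a small constant times $2^m/m^k$ boxes of side $O(m^{k/d})$, and identify the box by [10]. For the lower bound, note that $x$ and the received leaf determine $K$. So at most $2^m(2r+1)^d$ of the $2^m\binom mk$ pairs $(x,K)$ have error at most $r$.

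For $d\ge2$, exactness thus costs precisely one dimension in the exponent: $k/d$ becomes $k/(d-1)$.

### B. Results for Independent Mistakes

By (2) and Proposition III.1, one exact hierarchy satisfies

$$
E(\epsilon)\le18\big(\exp(\sqrt2\,\epsilon m^2)-1\big).
$$

Every exact hierarchy satisfies $E(\epsilon)\ge m\epsilon(1-\epsilon)^{m-1}D_1^*$. For $\epsilon\le m^{-2}$, the least error of an exact hierarchy is therefore $\Theta(\epsilon\log^2n)$ cells. Binary search loses at least $\epsilon n/4$.

For fixed $\epsilon<1/3$, apply Proposition III.2 to each coordinate. The error relative to the side of the area then tends to zero, using $2(n-1)$ classes and $2\log n$ queries, as in [1].

### C. Remarks

Averaging over the location is essential. In an exact hierarchy, any cell can be reached from any other by at most $m$ moves $y\mapsto\pi_{\{t\}}(y)$, each correcting the first bit at which the two leaves differ. Some single mistake therefore displaces some cell by at least $(n-1)/m$.

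The joint hierarchy in the plane uses up to $n^2-1$ classes, although it consults only $2\log n$ of them. Our classes are also more fragmented than the half-planes of [1], and we do not claim that they can be trained to the same accuracy. The lower bounds hold for classes of every shape.

## V. Conclusions

A search with no spare queries can be exact and still recover from mistakes. For a uniform location, arbitrary classes and a fixed number of randomly placed mistakes, we found its least mean error up to a constant factor in every dimension $d\ge2$. On the line we found the logarithm of that error up to a lower-order term. Two questions remain open: the best rate of decay for exact hierarchies at a fixed error probability, and the best error when each class must have few connected components.
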